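\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title{Minimax Optimal Rank Aggregation\\ in Heterogeneous Thurstone Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately $n$ items can be ranked under the heterogeneous Thurstone model of Jin, Xu, Gu and Farnoud, in which each of $m$ users compares $k$ random pairs with an unknown accuracy $\gamma_u$. We give a polynomial-time algorithm that needs no initial guess and allows uninformative and adversarial users in any proportion. For bounded parameters, it converges linearly to a mean squared score error of $O(n/N+e^{-ck})$, where $N=k^2\|\gamma\|_2^4/(m+k\|\gamma\|_2^2)$. We prove that the first term is minimax optimal, and we obtain the corresponding entrywise bounds. The second term is negligible once $k\gtrsim\log(m/n)$. Conversely, in the logistic model with $m\ge n^{1+\Omega(1)}$, no estimator attains the rate $n/N$ unless $k\gtrsim\log m$. The ranking has no such threshold: four comparisons per user suffice to recover it at the optimal resolution.
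\end{abstract}

\section{Introduction}

In rank aggregation, many noisy judgments about a collection of items are combined into one ordering. The judgments are often pairwise comparisons, made by crowd workers, by customers or, increasingly, by language models. A standard way to describe them goes back to \citet{thurstone}: each item has a score, and a comparison reports which of two noisy copies of the scores is larger. Gumbel noise gives the Bradley--Terry--Luce (BTL) model \citep{bt}, and normal noise gives Thurstone's Case V.

Users differ in how reliable they are. To capture this, \citet{jin} introduced the \emph{heterogeneous Thurstone model} (HTM), in which user $u$ has an accuracy $\gamma_u$ that multiplies all score differences. For $n$ items, $m$ users and $k$ comparisons per user, their main result states that alternating gradient descent converges linearly to a squared $\ell_2$ error of $O(n^2\log(mn^2)/(mk))$. It assumes a starting point close to the truth and accuracies bounded away from zero. They asked for a provable initialization, for lower bounds, and for an extension to partial rankings.

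The strongest later guarantee that we know of is due to \citet{li}, who treat low-rank score matrices with a logistic link. The logistic HTM is the rank-one case. When the average squared accuracy is of constant order, their method needs no initial guess and has squared entrywise error $\max\{m,n\}/(mk)$ up to a polylogarithmic factor. This rate is natural for estimating every user's scores. For the shared scores it leaves a large gap, because it stops improving once there are more users than items.

The difficulty is that every new user brings a new parameter, which can be learned only to within $1/\sqrt k$. These errors enter the model nonlinearly and do not average out. In this paper we show that their effect can be made exponentially small in $k$, and that it cannot be removed altogether.

\medskip
\noindent\textbf{Our Contributions:} Scale the scores to have unit mean square, and define
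\begin{equation}\label{eq:N}
S=\|\gamma^*\|_2^2,\qquad N=\frac{k^2S^2}{m+kS}.
\end{equation}
The quantity $N$ is the effective number of comparisons. It is of order $mk$ when $S\asymp m$.
\begin{itemize}
\item We give a polynomial-time algorithm that converges linearly, without an initial guess, as soon as $N\gtrsim n$ and $k\ge4$. It needs no lower bound on individual accuracies and no honest majority.
\item Its mean squared error is $O(n/N+e^{-ck})$ and its squared entrywise error is $O(n\log n/N+e^{-ck})$. When $S\asymp m$ and $k\gtrsim\log(m/n)$, this removes the logarithm from the rate of \citet{jin} and replaces $\max\{m,n\}$ by $n$ in the rate of \citet{li}. For every $k\ge4$, it correctly orders all pairs whose scores differ by more than $C\sqrt{n\log n/N}$.
\item We prove lower bounds that match the terms $n/N$ and $n\log n/N$, and the ranking resolution, up to constants for all $m$, $k$ and $S$.
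\item For the logistic model with $m\ge n^{1+\nu}$, we show that order $\log m$ comparisons per user are necessary and sufficient for the mean squared error $n/(mk)$.
\item We extend the results to partial rankings, including the Plackett--Luce model.
\end{itemize}

Section~\ref{sec:related} discusses other work and the origin of our tools. Sections~\ref{sec:model} and~\ref{sec:alg} describe the model and the algorithm. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:conc} lists what remains open. Consequences for specific models and all proofs are in the appendix.

\section{Additional Related Work}\label{sec:related}

For identical users, the optimal rates are known in $\ell_2$ \citep{hajek,shah16,negahban} and entrywise \citep{chen19}. \citet{shah18} showed that counting wins already ranks optimally. Our ranking is a weighted count, and our coordinatewise refinement of the scores is in the spirit of \citet{chensuh}.

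For users of unequal quality, \citet{chen13} proposed a model in which answers are flipped at a user-specific rate, initialized from questions with known answers. The HTM itself has received renewed attention. \citet{xu} prove asymptotic normality of the maximum likelihood estimator for fixed $n$ and $m$, and \citet{xie} compare the asymptotic efficiency of heterogeneous and homogeneous fits. \citet{shejole} show that an EM algorithm reaches a stationary point, using a restricted isometry property that they prove for order $mn$ comparisons. \citet{yu} analyze an alternating method locally for a low-rank extension, and \citet{fan} give entrywise bounds and inference for low-rank preference matrices. To our knowledge, none of these works identifies the minimax rate for the shared scores.

Bias caused by one nuisance parameter per individual is the incidental parameter problem of \citet{neyman}. In panel data it is known that parameters may be unidentified for a fixed number of observations per individual \citep{chamberlain}, that identified sets for average effects can shrink exponentially in that number \citep{cfhn}, and that the bias can be corrected to first or higher order \citep{hahn,dhaene}. We need a finite-sample correction that holds uniformly over a parameter of growing dimension. To obtain it, we approximate by a polynomial and estimate the polynomial without bias. This method, and the dual method of moment-matching priors used in one of our lower bounds, come from functional estimation \citep{lepski,cailow}.

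Following a spectral step by a refinement is a familiar plan in crowdsourcing \citep{zhang}. Our spectral step multiplies two independent summaries of each user, as in one-sided matrix completion \citep{cao}, and handles sparsity through Grothendieck's inequality, as in \citet{guedon}. The form of $N$ parallels the rate for one singular subspace of a Gaussian matrix \citep{caizhang}. The new ingredient is a pair of \emph{anchor sets} of items, learned from the data, which nearly decouples the accuracies from the scores and makes the refinement a global contraction.

\section{Modeling Heterogeneous Comparisons}\label{sec:model}

For $x,y\in\RR^n$ we write $x_{ij}=x_i-x_j$, $\langle x,y\rangle_n=x^\top y/n$ and $\|x\|_n=\|x\|_2/\sqrt n$. We call $x$ centered if $\one^\top x=0$. The number $t$ clipped to $[-a,a]$ is denoted by $[t]_a$.

Let $s^*\in\RR^n$ be the scores and $\gamma^*\in\RR^m$ the accuracies. Whenever user $u$ looks at item $i$, the user perceives the utility $\gamma_u^*s_i^*$ plus a fresh noise term. Let $F$ be the distribution function of the difference of two noise terms, and let $f=2F-1$, an odd function. User $u$ compares pairs $(i_{ul},j_{ul})$, $l=1,\dots,k$, and reports $Y_{ul}\in\{\pm1\}$ with
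\begin{equation}\label{eq:model}
\EE[Y_{ul}\mid i_{ul}=i,\ j_{ul}=j]=f(\gamma_u^*s^*_{ij}).
\end{equation}
The heterogeneous BTL (HBTL) model has $F(t)=e^t/(1+e^t)$, and the heterogeneous Case V (HTCV) model has $F(t)=\Phi(t/\sqrt2)$. A user with $\gamma_u^*=0$ answers at random, and a user with $\gamma_u^*<0$ is adversarial.

As in the analysis of \citet{jin}, all comparisons are independent and each pair is uniform on $[n]^2$. A pair with $i=j$ yields a fair coin. Data on uniform distinct pairs can be put in this form by inserting such coins.

The law of the data is unchanged if we shift $s^*$, or if we replace $(s^*,\gamma^*)$ by $(ts^*,\gamma^*/t)$. We therefore normalize
\begin{equation}\label{eq:norm}
\one^\top s^*=0,\qquad\|s^*\|_n=1.
\end{equation}
One global sign remains, which no method can learn from the data alone. Our upper bounds hold for one of the two representatives $\pm(s^*,\gamma^*)$, and our lower bounds hold for both simultaneously.

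\section{Optimization and Rank Aggregation}\label{sec:alg}

The algorithm is given $F$, a bound $B\ge3$ on $\|s^*\|_\infty$ and $\|\gamma^*\|_\infty$, and two small constants $\delta$ and $\eta$. It does not need to know $S$. Let $f_-$ and $f_+$ be the minimum and maximum of $f'$ on $[-2B^2,2B^2]$, and put
\[
\alpha=\frac{f_-}{f_+},\qquad V=\frac{2B}{\alpha},\qquad a_0=\frac1{8V},\qquad R=\frac{2B}{\alpha a_0},\qquad\Lambda=\frac{8B^4}{\alpha^2},\qquad\vartheta=f(2B^2+1).
\]
Split each user's comparisons into four batches of size $\ell=\lfloor k/4\rfloor$. The scaled vector of net wins in batch $r$, and its mean $b_u$, are given by
\begin{equation}\label{eq:borda}
\hat b_u^{(r)}=\frac n{2\ell}\sum_{l\in\text{batch }r}Y_{ul}(e_{i_{ul}}-e_{j_{ul}}),\qquad (b_u)_i=\frac1n\sum_{j=1}^nf(\gamma_u^*s^*_{ij}).
\end{equation}

\paragraph{Anchor sets:} Since $f$ is nonlinear, the leading eigenvector of $M=\sum_ub_ub_u^\top$ need not be close to $s^*$. It is, however, a monotone transformation of $s^*$. Algorithm~\ref{alg:anchor} uses it to find two large sets $I$ and $J$ such that the scores are nearly constant on each set and clearly different between them.

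\begin{algorithm}[ht]
\caption{Anchor Sets}\label{alg:anchor}
\begin{algorithmic}[1]
\STATE $\hat M=\frac12\sum_u\big(\hat b_u^{(1)}\hat b_u^{(2)\top}+\hat b_u^{(2)}\hat b_u^{(1)\top}\big)$.
\STATE $\hat\lambda=n^{-2}\max_{X\in\cX}\langle\hat M,X\rangle$, where $\cX=\{X\succeq0: X_{ii}\le1\text{ for all }i\}$.
\STATE Let $\tilde M$ be the Frobenius projection of $\hat M$ onto $\Lambda\hat\lambda\cX$.
\STATE Let $\hat v$ be a leading eigenvector of $\tilde M$ with $\|\hat v\|_n=1$.
\STATE Let $I$ be a largest one of the sets $\{i:a_0+r\delta\le\hat v_i<a_0+(r+1)\delta\}$, $r=0,1,\dots$. Define $J$ in the same way from $-\hat v$.
\STATE \textbf{output:} $I$, $J$, $\hat\lambda$.
\end{algorithmic}
\end{algorithm}

Write $\avg$ for the average over $(i,j)\in I\times J$. We now work in the scale in which the gap between the anchors is one:
\[
D=\avg s^*_{ij},\qquad x^*=s^*/D,\qquad g_u=D\gamma_u^*.
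\]
We search for $x^*$ in the compact convex set
\[
\cC=\big\{x:\ \one^\top x=0,\ \ \|x\|_\infty\le R,\ \ \avg x_{ij}=1,\ \ \avg(x_{ij}-1)^2\le\delta^{3/2}\big\}.
\]
Comparisons between $I$ and $J$ serve as test questions. With $q=2|I||J|/n^2$, define
\[
Z_{ul}=\frac{Y_{ul}}q\Big(1\{(i_{ul},j_{ul})\in I\times J\}-1\{(i_{ul},j_{ul})\in J\times I\}\Big),\qquad h_x(g)=\avg f(gx_{ij}).
\]
Given the first two batches, every $Z_{ul}$ in the last two batches has mean $\theta_u=h_{x^*}(g_u)$. The weight $W_u$ of user $u$ is the average of $Z_{ul}$ over batch 3. The weighted count is
\[
\hat\tau=\sum_uW_u\hat b_u^{(4)}.
\]

\paragraph{Removing the bias:} If the scores were $x$, the accuracy of user $u$ would be $h_x^{-1}(\theta_u)$. The entry of $b_u$ for an item with score $z$ would then be $\phi_{z,x}(\theta_u)$, where
\[
\phi_{z,x}(\theta)=\frac1n\sum_{j=1}^nf\big(h_x^{-1}(\theta)(z-x_j)\big).
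\]
Replacing $\theta_u$ by a sample mean would in general leave a bias of order $1/k$, however many users there are. We replace $\phi_{z,x}$ by a polynomial instead. Write $\phi_{z,x}(\theta)=\phi_{z,x}'(0)\theta+\theta^2\chi(\theta)$ and let $d=\lfloor\delta^3\ell\rfloor$. Let $\chi_d$ be the polynomial of degree at most $d-2$ that agrees with $\chi$ at the zeros of the Chebyshev polynomial $\mathsf T_{d-1}(\theta/\vartheta)$, with $\chi_d=0$ if $d\le1$. Set
\[
P_{z,x}(\theta)=\phi_{z,x}'(0)\theta+\theta^2\chi_d(\theta).
\]
For a polynomial $P(\theta)=\sum_rp_r\theta^r$ of degree at most $\ell$, an unbiased estimate of $P(\theta_u)$ is
\[
U_u[P]=\sum_rp_r\binom\ell r^{-1}\sum_{\substack{A\subseteq\text{batch }4\\|A|=r}}\ \prod_{l\in A}Z_{ul}.
\]
Our prediction for the weighted count of an item with score $z$ is
\[
\hat\Psi(z,x)=\sum_uW_uU_u[P_{z,x}].
\]

Algorithm~\ref{alg:main} adjusts the scores until the predicted counts match the observed ones. Projection onto $\cC$ mixes the coordinates, so we also maintain a sequence $z^{(t)}$ that is only clipped. This second sequence gives the entrywise guarantee.

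\begin{algorithm}[ht]
\caption{HTMs with Anchored and Debiased Updates}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} the comparisons, constants $\delta,\eta$, number of iterations $T$.
\STATE Run Algorithm~\ref{alg:anchor}, and choose any $x^{(0)}=z^{(0)}\in\cC$.
\FOR{$t=0,\dots,T-1$}
\STATE $\tilde x_i=x_i^{(t)}-(\eta/\hat\lambda)\big(\hat\Psi(x_i^{(t)},x^{(t)})-\hat\tau_i\big)$ for all $i$.
\STATE $x^{(t+1)}=$ the Euclidean projection of $\tilde x$ onto $\cC$.
\STATE $z_i^{(t+1)}=\big[z_i^{(t)}-(\eta/\hat\lambda)\big(\hat\Psi(z_i^{(t)},x^{(t)})-\hat\tau_i\big)\big]_R$ for all $i$.
\ENDFOR
\STATE $\tilde z=z^{(T)}-\one\one^\top z^{(T)}/n$ and $\hat\sigma=\|\tilde z\|_n$.
\STATE \textbf{output:} $\hat s_i=[\tilde z_i/\hat\sigma]_B$, \ $\hat\gamma_u=\hat\sigma\,h_{x^{(T)}}^{-1}([W_u]_\vartheta)$, and the ranking by decreasing $\hat\tau_i$.
\end{algorithmic}
\end{algorithm}

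We set $\hat s=0$ if $\hat\sigma=0$. If any other step is undefined, the output is arbitrary; this is included in the failure probability below. The sums defining $U_u$ are the coefficients of $\prod_l(1+tZ_{ul})$ and are easy to compute. All other steps are convex programs, an eigenvector computation, interpolation, or inversion of an increasing scalar function. We treat these standard polynomial-time subroutines as exact.

\section{Theoretical Analysis of the Proposed Algorithm}\label{sec:theory}

We use two conditions. The first holds for the HBTL and HTCV models. The second combines the usual bounded dynamic range with incoherence of the scores.

\begin{condition}[Analytic Link]\label{cond:link}
The function $f$ is real analytic, and $f'>0$ on $\RR$.
\end{condition}

\begin{condition}[Boundedness]\label{cond:bound}
The scores satisfy \eqref{eq:norm}, and $\|s^*\|_\infty\le B$ and $\|\gamma^*\|_\infty\le B$, where $B\ge3$.
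\end{condition}

Recall $S$ and $N$ from \eqref{eq:N}. Our main result is the following.

\begin{theorem}\label{thm:upper}
Under Conditions~\ref{cond:link} and~\ref{cond:bound}, there are constants $\delta,\eta,c,C>0$ and $\rho\in(0,1)$, depending only on $F$ and $B$, with the following property. Suppose that $k\ge4$ and $N\ge Cn$. With probability at least $1-1/n$, for one choice of the global sign and for all $T$, the output of Algorithm~\ref{alg:main} satisfies:
\begin{enumerate}
\item[(a)] $\|\hat s-s^*\|_n^2\le C\big(\rho^T+n/N+e^{-ck}\big)$;
\item[(b)] $\|\hat s-s^*\|_\infty^2\le C\big(\rho^T+n\log n/N+e^{-ck}\big)$;
\item[(c)] item $i$ is ranked above item $j$ whenever $s^*_i-s^*_j>C\sqrt{n\log n/N}$;
\item[(d)] $\|\hat\gamma-\gamma^*\|_2^2\le C\big(S\rho^T+(m+n)/k\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:rate}
The term $\rho^T$ is negligible after $O(\log N)$ iterations. If $k\ge(2/c)\log(m/n)$, then
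\[
e^{-ck}\le\frac{2}{ck}e^{-ck/2}\le\frac{2n}{cmk}\le\frac{2B^2}c\cdot\frac nN,
\]
so the last term in (a) and (b) can also be dropped. In particular it can always be dropped when $m\le n$. What remains is
\[
\frac nN=\frac n{kS}+\frac{nm}{k^2S^2}.
\]
The first summand is unavoidable even when the accuracies are known. The second is the cost of not knowing them, and it matters only if the average squared accuracy is below $1/k$.
\end{remark}

The next theorem shows that these rates cannot be improved. Let $\Theta(S)$ be the set of parameters that satisfy Condition~\ref{cond:bound} and have $\|\gamma^*\|_2^2=S$.

\begin{theorem}\label{thm:lower}
Under Condition~\ref{cond:link}, there are $c,n_0>0$, depending only on $F$ and $B$, with the following property. Let $n\ge n_0$, $m,k\ge1$ and $0<S\le B^2m$. For every estimator and each statement below, there is a parameter in $\Theta(S)$ under which, with probability at least $1/2$, the statement holds for both global signs:
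\begin{enumerate}
\item[(a)] $\|\hat s-s^*\|_n^2\ge c\min\{1,n/N\}$;
\item[(b)] $\|\hat s-s^*\|_\infty^2\ge c\min\{1,n\log n/N\}$;
\item[(c)] some pair with $(s_i^*-s_j^*)^2\ge c\min\{1,n\log n/N\}$ is ranked incorrectly;
\item[(d)] $\|\hat\gamma-\gamma^*\|_2^2\ge c\min\{S,m/k\}$, provided that $m\ge n_0$ and $S\le m$.
\end{enumerate}
\end{theorem}

Finally, the term $e^{-ck}$ cannot be deleted from Theorem~\ref{thm:upper}, even if all users are honest and of comparable accuracy.

\begin{theorem}\label{thm:floor}
Consider the HBTL model. For every $\nu>0$ there is $C_\nu>0$ with the following property. For all $n\ge8$, $m,k\ge1$ and every estimator, there is a parameter satisfying Condition~\ref{cond:bound}, with all $\gamma_u^*\in[1/6,1/2]$, under which
\[
\min_\pm\|\hat s\pm s^*\|_n^2\ge m^{-\nu}e^{-C_\nu k}
\]
with probability at least $1/4$.
\end{theorem}

Thus for $k=o(\log m)$ the worst-case score error decays more slowly than every power of $m$, while the ranking is still recovered at the rate in Theorem~\ref{thm:upper}(c).

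\begin{remark}
By Theorem~\ref{thm:floor}, no estimator computed from the data attains the rate $n^2\log(mn^2)/(mk)$ stated by \citet{jin} for all $k$. There is also a reason why we do not build on their argument. It assumes that the loss is $\mu_1$- and $\mu_2$-strongly convex in $s$ and in $\gamma$, and that each partial gradient is Lipschitz in the other variable, with constants $M_1,M_2\le\sqrt{\mu_1\mu_2}/4$. If $(s,\gamma)$ is stationary, then so is $(ts,\gamma/t)$. Comparing gradients gives $\mu_1\|ts-s\|_2\le M_1\|\gamma/t-\gamma\|_2$ and $\mu_2\|\gamma/t-\gamma\|_2\le M_2\|ts-s\|_2$. Hence $M_1M_2\ge\mu_1\mu_2$ near any stationary point with $s,\gamma\ne0$. Weak coupling is possible only after the scale has been fixed, which is what the anchor sets do (Lemma~\ref{lem:inverse}).
\end{remark}

\section{Conclusions and Future Work}\label{sec:conc}

We have found the optimal ranking resolution in the HTM for every $k\ge4$, and the optimal score error for $k\gtrsim\log(m/n)$. One efficient algorithm attains both without an initial guess. In the logistic model with many users, a logarithmic number of comparisons per user is also necessary.

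Several questions remain. For $k\ll\log(m/n)$, Theorems~\ref{thm:upper} and~\ref{thm:floor} do not determine the exact score error, and we have no analogue of Theorem~\ref{thm:floor} for normal noise. Our bounds on the accuracies match only when $m\gtrsim n$ and $kS\gtrsim m$. We treat $B$ as a constant, and our proofs use uniform sampling of the pairs. Finally, our constants are large and we have not run experiments, so a practical version of the method remains to be developed.

\appendix
\section{Implications for Specific Models}

\subsection{Heterogeneous BTL and Case V models}

The first corollary states our results in the regime and the norm considered by \citet{jin}.

\begin{corollary}\label{cor:btl}
Consider the HBTL or HTCV model under Condition~\ref{cond:bound}, with $S\ge m/36$. There is $C=C(B)$ such that, if $mk\ge Cn$, $k\ge\max\{4,C\log(m/n)\}$ and $T\ge C\log(mk)$, then with probability at least $1-1/n$, up to the global sign,
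\[
\|\hat s-s^*\|_2^2\le\frac{Cn^2}{mk},\qquad\|\hat s-s^*\|_\infty^2\le\frac{Cn\log n}{mk}.
\]
Conversely, for every $\nu>0$ there is $c_\nu>0$ such that, if $n\ge8$, $m\ge n^{1+\nu}$ and $k\le c_\nu\log m$, then every estimator has $\min_\pm\|\hat s\pm s^*\|_2^2\ge m^{c_\nu}n^2/(mk)$ with probability at least $1/4$ on some such HBTL instance.
\end{corollary}

\subsection{Partial rankings}

Suppose that each user sorts $k$ lists of length $L\ge2$ by perceived utility. The entries of each list are drawn uniformly with replacement, and each entry receives its own noise term. Gumbel noise gives the heterogeneous Plackett--Luce model.

\begin{corollary}\label{cor:pl}
In this setting Theorem~\ref{thm:upper} holds with $k$ replaced by $k'=k\lfloor L/2\rfloor$ throughout, including in \eqref{eq:N}. If the noise is Gumbel or normal and $k'S\ge m$, then so does Theorem~\ref{thm:lower}. The constants do not depend on $L$.
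\end{corollary}

\section{Proofs for the Generic Model}\label{app:generic}

From now on, $c$ and $C$ denote positive constants that depend only on $F$ and $B$, and $\asymp$ hides such constants. \emph{They do not depend on $\delta$.} Constants that may also depend on $\delta$ are written $c_\delta$ and $C_\delta$. We often use
\begin{equation}\label{eq:Nmin}
\tfrac12\min\{kS,k^2S^2/m\}\le N\le\min\{kS,k^2S^2/m\}
\end{equation}
and the identity
\begin{equation}\label{eq:pairs}
\langle x,y\rangle_n=\frac1{2n^2}\sum_{i,j}x_{ij}y_{ij}\qquad\text{for centered }x,y.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use five lemmas, which are proved in Appendix~\ref{app:lemmas}. In all of them, $\delta$ is smaller than a constant depending on $F$ and $B$, and $N\ge C_\delta n$ for a sufficiently large $C_\delta$. We put $\varepsilon=\sqrt{n/N}\le1$.

\begin{lemma}\label{lem:anchor}
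With probability at least $1-1/(4n)$, for one choice of the global sign,
\[
\hat\lambda\asymp S,\qquad|I|,|J|\ge c\delta n,\qquad B/R\le D\le2B,\qquad x^*\in\cC.
\]
\end{lemma}

We condition on batches 1 and 2, assume this event, and fix that sign. Then $q\ge c\delta^2$, $|g_u|\le2B^2$ and $\sum_ug_u^2\asymp S$. For $\kappa>1$, let $E_\kappa\subset\mathbb C$ be the closed region bounded by the ellipse $\{\vartheta(w+w^{-1})/2:|w|=\kappa\}$. The next lemma is deterministic. Its last claim says that an error in the scores has little effect on the implied accuracies, anywhere in $\cC$.

\begin{lemma}\label{lem:inverse}
There is $\kappa>1$, depending only on $F$ and $B$, such that the following hold for all $x\in\cC$, $z\in[-R,R]$ and $u\in[m]$.
\begin{enumerate}
\item[(i)] $h_x^{-1}$ is defined, bounded by $C$ and $C$-Lipschitz on $[-\vartheta,\vartheta]$. Moreover $|\theta_u|\le\vartheta$, $|\theta_u|\le C|g_u|$ and $\theta_ug_u\ge cg_u^2$.
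\item[(ii)] $\phi_{z,x}$ extends holomorphically to a neighborhood of $E_\kappa$, with $\phi_{z,x}(0)=0$ and $|\phi_{z,x}|\le C$ on $E_\kappa$.
\item[(iii)] $|h_x^{-1}(\theta_u)-g_u|\le C\delta^{1/4}g_u^2\|x-x^*\|_n$.
\end{enumerate}
\end{lemma}

Define the odd function $G(y)=\sum_uW_uf(g_uy)$. Many weights may have the wrong sign, but $G$ is still increasing.

\begin{lemma}\label{lem:weights}
With probability at least $1-1/(4n)$ over batch 3,
\[
\sum_u(W_u-\theta_u)^2\le C_\delta\frac{m+n}k,\qquad\|W\|_2^2\le C_\delta\frac{kS^2}N,\qquad\sum_u|W_u|g_u^2\le CS,
\]
and $G'(y)\asymp S$ for all $|y|\le2R$.
\end{lemma}

We now also condition on batch 3 and assume this event. Let
\[
\tau=\sum_uW_ub_u,\qquad\xi=\hat\tau-\tau,\qquad\Psi(z,x)=\sum_uW_u\phi_{z,x}(\theta_u).
\]
Since $g_ux^*=\gamma_u^*s^*$, we have $\tau_i=n^{-1}\sum_jG(x^*_{ij})$.

\begin{lemma}\label{lem:noise}
With probability at least $1-1/(4n)$ over batch 4, $\|\xi\|_n\le C_\delta S\varepsilon$ and $\|\xi\|_\infty\le C_\delta S(\varepsilon\sqrt{\log n}+\varepsilon^2\log n)$.
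\end{lemma}

\begin{lemma}\label{lem:debias}
With probability at least $1-1/(4n)$ over batch 4,
\[
\sup_{x\in\cC,\ |z|\le R}|\hat\Psi(z,x)-\Psi(z,x)|\le C_\delta S(\varepsilon+e^{-c_\delta k}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With probability at least $1-1/n$, all the events above hold. The rest of the proof is deterministic. Choose $\beta=C_\delta(\varepsilon+e^{-c_\delta k})$ so that $S\beta$ bounds both $\|\xi\|_n$ and the supremum in Lemma~\ref{lem:debias}.

Let $x\in\cC$ and $|z|\le R$. By Lemma~\ref{lem:inverse}(iii) and Lemma~\ref{lem:weights},
\[
\Big|\Psi(z,x)-\frac1n\sum_jG(z-x_j)\Big|\le C\sum_u|W_u|\,|h_x^{-1}(\theta_u)-g_u|\le C\delta^{1/4}S\|x-x^*\|_n.
\]
Since $G'\asymp S\asymp\hat\lambda$, we can choose $\eta$ and $\mu\in(0,1/2)$, independently of $\delta$, so that $\bar G=\eta G/\hat\lambda$ satisfies $2\mu\le\bar G'\le1$ on $[-2R,2R]$. Then
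\begin{equation}\label{eq:field}
\frac\eta{\hat\lambda}\big(\hat\Psi(z,x)-\hat\tau_i\big)=\frac1n\sum_j\big(\bar G(z-x_j)-\bar G(x^*_{ij})\big)+r_i(z,x),
\end{equation}
where
\[
|r_i(z,x)|\le C\delta^{1/4}\|x-x^*\|_n+C\beta+C|\xi_i|/S.
\]
We now fix $\delta$ so small that the coefficient $C\delta^{1/4}$ in this bound is at most $\mu$.

\emph{Contraction in $\ell_2$.} Let $\Delta=x^{(t)}-x^*$. By the mean value theorem,
\[
\bar G(x^{(t)}_{ij})-\bar G(x^*_{ij})=w_{ij}\Delta_{ij},\qquad w_{ij}\in[2\mu,1],
\]
and we may take $w_{ij}=w_{ji}$ because $\bar G$ is odd. Define a symmetric matrix $H$ by $(Hy)_i=n^{-1}\sum_jw_{ij}y_{ij}$. It annihilates $\one$, and $\langle y,Hy\rangle_n=(2n^2)^{-1}\sum_{i,j}w_{ij}y_{ij}^2$. By \eqref{eq:pairs}, its eigenvalues on the centered vectors lie in $[2\mu,1]$. By \eqref{eq:field},
\[
\tilde x_i-x_i^*=(\Delta-H\Delta)_i-r_i(x_i^{(t)},x^{(t)}).
\]
The vector $\Delta$ is centered, and projection onto $\cC$ does not increase the distance to $x^*\in\cC$. Therefore
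\[
\|x^{(t+1)}-x^*\|_n\le(1-2\mu)\|\Delta\|_n+\mu\|\Delta\|_n+C\beta.
\]
By induction,
\begin{equation}\label{eq:l2}
\|x^{(t)}-x^*\|_n\le2R(1-\mu)^t+C\beta.
\end{equation}

\emph{Contraction in each coordinate.} Apply \eqref{eq:field} with $z=z_i^{(t)}$. The $j$th summand equals $(z_i^{(t)}-x_i^*)-\Delta_j$ times a number in $[2\mu,1]$. Clipping does not increase the distance to $x_i^*$, so
\[
|z_i^{(t+1)}-x_i^*|\le(1-2\mu)|z_i^{(t)}-x_i^*|+2\|x^{(t)}-x^*\|_n+C\beta+C|\xi_i|/S.
\]
Inserting \eqref{eq:l2} and summing the geometric series gives
\begin{equation}\label{eq:coord}
|z_i^{(T)}-x_i^*|\le C\big((1-\mu)^T+\beta+|\xi_i|/S\big).
\end{equation}

\emph{Parts (a) and (b).} Let $\zeta=z^{(T)}-x^*$ and $\sigma^*=\|x^*\|_n=1/D\asymp1$. Then $|\hat\sigma-\sigma^*|\le\|\tilde z-x^*\|_n\le\|\zeta\|_n$ and $\|\tilde z-x^*\|_\infty\le2\|\zeta\|_\infty$. If $\|\zeta\|_n\le\sigma^*/2$, the identity
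\[
\frac{\tilde z}{\hat\sigma}-s^*=\frac{\tilde z-x^*}{\hat\sigma}+\frac{\sigma^*-\hat\sigma}{\hat\sigma}s^*
\]
shows that $\|\hat s-s^*\|_n\le C\|\zeta\|_n$ and $\|\hat s-s^*\|_\infty\le C\|\zeta\|_\infty$. Otherwise the same bounds follow from $\|\hat s-s^*\|_\infty\le2B$. Set $\rho=(1-\mu)^2$. Now \eqref{eq:coord} and Lemma~\ref{lem:noise} give (a), and they give (b) when $\varepsilon^2\log n\le1$. When $\varepsilon^2\log n>1$, both (b) and (c) are trivial.

\emph{Part (c).} If $s_i^*>s_j^*$, then $\tau_i-\tau_j\ge cSs^*_{ij}$, because $G'\ge cS$ and $D\le2B$. Hence $\hat\tau_i>\hat\tau_j$ whenever $cSs^*_{ij}>2\|\xi\|_\infty$. Lemma~\ref{lem:noise} finishes the argument.

\emph{Part (d).} We have $\gamma_u^*=\sigma^*g_u$ and $\hat\sigma\le R$. Lemma~\ref{lem:inverse}(i) and (iii) give
\[
|\hat\gamma_u-\gamma_u^*|\le C|W_u-\theta_u|+C|g_u|\big(\|x^{(T)}-x^*\|_n+\|\zeta\|_n\big).
\]
Summing the squares yields
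\[
\|\hat\gamma-\gamma^*\|_2^2\le C_\delta\Big(\frac{m+n}k+S\rho^T+\frac{Sn}N+Se^{-2c_\delta k}\Big).
\]
The last term is at most $C_\delta m/k$, since $S\le B^2m$. If $kS\le m$, then $Sn/N\le S\le m/k$. If $kS>m$, then $Sn/N\le2n/k$. This proves (d).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\QQ_s$ be the law of the data when the scores are $s$ and the accuracies are independent and uniform on $\{\pm\sqrt{S/m}\}$. It is a mixture over $\Theta(S)$, so an event of probability at least $1/2$ under $\QQ_s$ has probability at least $1/2$ under some fixed parameter with scores $s$.

\begin{lemma}\label{lem:kl}
If $s$ and $s'$ satisfy \eqref{eq:norm} and have entries bounded by $B$, then $\KL(\QQ_s\|\QQ_{s'})\le CN\|s-s'\|_n^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two standard facts \citep[Chapter 2]{tsybakov}. By Fano's inequality, any test among $K$ laws with pairwise divergences at most $\frac14\log K$ errs with probability at least $1/2$ under one of them, if $K\ge16$. By the Varshamov--Gilbert bound, for $p\ge8$ the cube $\{\pm1\}^p$ contains at least $2^{p/8}$ points at pairwise Hamming distance at least $p/8$.

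Let $p=2\lfloor n/4\rfloor$. Let $s^0$ equal $1$ on the first $p$ items, $-1$ on the next $p$, and $0$ elsewhere. For $0<t\le1/2$ and $\omega\in\{\pm1\}^p$, put
\[
s^\omega=\varsigma\Big(s^0+t\sum_{j=1}^p\omega_j(e_{2j-1}-e_{2j})\Big),\qquad\varsigma^2=\frac n{2p(1+t^2)}\in[4/5,2].
\]
These vectors satisfy \eqref{eq:norm} and have entries bounded by $3$. With $d_H$ the Hamming distance,
\[
\|s^\omega-s^{\omega'}\|_n^2=8\varsigma^2t^2d_H(\omega,\omega')/n,\qquad\|s^\omega+s^{\omega'}\|_n\ge c.
\]

For (a), let $\omega$ range over a Varshamov--Gilbert set and take $t^2=c_1\min\{1,n/N\}$, with $c_1$ a small constant. The divergences are at most $Cc_1n$ by Lemma~\ref{lem:kl}. The vectors are $ct$ apart in $\|\cdot\|_n$, even up to sign. An estimate with error below half this distance identifies $\omega$, so Fano's inequality gives (a).

For (b) and (c), let $\omega$ range over the $p$ vectors with exactly one negative entry, and take $t^2=c_1\min\{1,n\log n/N\}$. The divergences are at most $Cc_1\log n$, and the vectors are $ct$ apart in $\|\cdot\|_\infty$ up to sign. This gives (b). A ranking that is correct up to reversal on all pairs with gap at least $2\varsigma t$ determines $\pm\omega$, and hence $\omega$. This gives (c).

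For (d), fix the scores and take $t^2=c_1\min\{S/m,1/k\}$. Put $\gamma^\omega_u=t\omega_u$ for $u\le m/2$, with $\omega$ in a Varshamov--Gilbert set. Give the other users the common positive accuracy that makes $\|\gamma^\omega\|_2^2=S$; it is at most $\sqrt2$. For $\omega\ne\omega'$ we have $\|\gamma^\omega\pm\gamma^{\omega'}\|_2^2\ge cmt^2$. All outcome probabilities lie in $[c,1-c]$, so the divergences are at most $Ck\|\gamma^\omega-\gamma^{\omega'}\|_2^2\le Cc_1m$. Fano's inequality gives (d).
\end{proof}

\section{Proofs for Specific Models}

\subsection{Proof of Theorem~\ref{thm:floor}}

Here $F$ is the logistic function. We will change one score gap slightly and hide the change by altering the distribution of the accuracies. The following inequality of Tur\'an type shows that there is room to do so.

\begin{lemma}\label{lem:turan}
For every integer $p\ge1$ there is $C_p\ge1$ such that, for all $K\ge1$ and all real polynomials $P_0,\dots,P_{p-1}$ of degree at most $K$,
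\[
\max_{r<p}\ \max_{g\in[1/2,1]}|P_r(F(g))|\le C_p^K\int_{1/2}^1\Big|\sum_{r<p}g^rP_r(F(g))\Big|\,dg.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Fix an integer $p\ge2/\nu$, and set
\[
K=k+p,\qquad t=\frac1{p2^pC_p^K},\qquad a=\frac{(8m)^{-1/p}}{2k},\qquad a'=\frac a{1+t}.
\]

\emph{Two score vectors.} Split the items into groups $A_0,A_1,A_2$ with $|A_0|=|A_2|=\lceil n/3\rceil$. Then $|A_1|\ge n/6$. Let $x^a$ take the values $0,a,1$ on the three groups. Its standard deviation $\sigma_a$ lies in $[1/3,1/2]$. Let $s^a$ be $x^a$ centered and divided by $\sigma_a$, so that $\|s^a\|_\infty\le3$. A user of \emph{type} $g\in[1/2,1]$ has accuracy $\sigma_ag\in[1/6,1/2]$ and prefers $i$ to $j$ with probability $F(gx^a_{ij})$. We make the same definitions for $a'$.

For a vector $s$ that is constant on each group, consider $(s_{A_1}-s_{A_0})-a(s_{A_2}-s_{A_0})$. This linear form is at most $2\sqrt6\|s\|_n$ in absolute value. It vanishes at $s^a$ and has absolute value at least $2(a-a')$ at $s^{a'}$. Hence
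\begin{equation}\label{eq:sep}
\min_\pm\|s^a\pm s^{a'}\|_n\ge\frac{a-a'}{\sqrt6}\ge\frac{at}{5}.
\end{equation}

\emph{Two priors.} Let $\pi$ be the uniform distribution on $[1/2,1]$. Consider the subspace of $L^1(\pi)$ of functions $v(g)=\sum_{r<p}g^rP_r(F(g))$ with $\deg P_r\le K$. By Lemma~\ref{lem:turan}, $v$ determines the $P_r$, and the linear functional
\[
v\longmapsto\sum_{r<p}\big((1+t)^r-1\big)\int g^rP_r(F(g))\,d\pi
\]
has norm at most $p2^ptC_p^K=1$. By the Hahn--Banach theorem it equals $\int v\psi\,d\pi$ for some $\psi$ with $|\psi|\le1$. Taking $v=1$ gives $\int\psi\,d\pi=0$, so $d\pi'=(1+\psi)\,d\pi$ is a probability measure. By construction,
\begin{equation}\label{eq:match}
\int(ag)^rP(F(g))\,d\pi=\int(a'g)^rP(F(g))\,d\pi'\qquad(r<p,\ \deg P\le K).
\end{equation}

\emph{The two experiments are close.} Fix the $k$ pairs shown to one user. For the $l$th pair we have $gx^a_{ij}=\alpha_lg+\alpha_l'w$, where $w=ag$ and $\alpha_l,\alpha_l'\in\{0,\pm1\}$ do not depend on $a$. The probability of the answers $y\in\{\pm1\}^k$ is
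\[
\Pi_y(g,w)=\prod_{l=1}^kF\big(y_l(\alpha_lg+\alpha_l'w)\big)=\sum_{r\ge0}w^rP_{r,y}(F(g)).
\]
Each $P_{r,y}$ is a polynomial of degree at most $k+r$, because $F'=F(1-F)$ and $F(-g)=1-F(g)$. For complex $z$ with $|\operatorname{Im}z|<\pi$,
\[
|F(z)|+|F(-z)|=\frac{1+|e^z|}{|1+e^z|}\le\frac1{\cos(\operatorname{Im}z/2)}.
\]
Thus $\sum_y|\Pi_y(g,w)|\le\cos(1/(2k))^{-k}\le2$ for complex $|w|\le1/k$. Cauchy's formula gives $\sum_y|P_{r,y}(F(g))|\le2k^r$.

Compare the law of the answers under $(a,\pi)$ with the law under $(a',\pi')$. The terms with $r<p$ cancel by \eqref{eq:match}. The total variation distance is therefore at most
\[
\sum_{r\ge p}2(ka)^r\le4(ka)^p\le\frac1{2m}.
\]
This holds for every choice of the pairs. If the $m$ types are drawn independently, the two laws of the whole data set are within total variation distance $1/2$. Any test between them errs with probability at least $1/4$ under one of the two. By \eqref{eq:sep}, every estimator has error at least $at/10$ with probability at least $1/4$ under one of the two mixtures, and hence for some fixed types. Finally, $(at/10)^2\ge m^{-\nu}e^{-C_\nu k}$ for a suitable $C_\nu$.
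\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:btl}]
Both links satisfy Condition~\ref{cond:link}, and $N\asymp mk$. The upper bounds follow from Theorem~\ref{thm:upper} and Remark~\ref{rem:rate}. For the converse let $\nu'=\nu/(3+3\nu)$, so that $n/m\le m^{-3\nu'}$. If $k\le(\nu'/C_{\nu'})\log m$, Theorem~\ref{thm:floor} bounds the squared $\ell_2$ error from below by $nm^{-2\nu'}\ge m^{\nu'}n^2/(mk)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pl}]
We use two devices of \citet{hajek}. First, the relative orders of entries $2j-1$ and $2j$ of a list, for $j\le L/2$, are independent comparisons from \eqref{eq:model}. This gives the upper bounds. Second, revealing the accuracies and the perceived utilities can only increase a divergence. A bounded shift $t$ of a Gumbel or normal law has divergence at most $Ct^2$. Thus the divergence in Lemma~\ref{lem:kl} is at most $CkLS\|s-s'\|_n^2$, and $kLS\le3k'S\le6N$ when $k'S\ge m$. For fixed scores, revealing the utilities bounds the divergence between $\gamma$ and $\gamma'$ by $Ck'\|\gamma-\gamma'\|_2^2$. The proof of Theorem~\ref{thm:lower} uses nothing else about the data.
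\end{proof}

\section{Proofs of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:anchor}}

\begin{proof}
\emph{The population eigenvector.} Say that $y$ has slopes in $[a,b]$ if $as^*_{ij}\le y_{ij}\le bs^*_{ij}$ whenever $s^*_{ij}\ge0$. Users with $\gamma^*_u=0$ contribute nothing to $M$, and we omit them in this step. By \eqref{eq:borda}, the vector $b_u^+=\operatorname{sign}(\gamma_u^*)b_u$ is centered and has slopes in $[f_-|\gamma_u^*|,f_+|\gamma_u^*|]$. By \eqref{eq:pairs}, the Gram matrix $K_{uw}=\langle b_u^+,b_w^+\rangle_n$ satisfies
\[
f_-^2|\gamma_u^*\gamma_w^*|\le K_{uw}\le f_+^2|\gamma_u^*\gamma_w^*|.
\]
It has the same nonzero eigenvalues as $M/n$. Its largest eigenvalue is $\lambda_1\asymp S$, and by the Perron--Frobenius theorem the corresponding unit eigenvector $p$ is positive. The equation $\lambda_1p=Kp$ shows that the ratios $p_u/|\gamma_u^*|$ agree up to a factor $\alpha^{-2}$. Hence $p_u\asymp|\gamma_u^*|/\sqrt S$.

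For a small $c$, the matrix $K-c\lambda_1pp^\top$ therefore has nonnegative entries. It has the positive eigenvector $p$, so its spectral radius is $(1-c)\lambda_1$. Its other eigenvalues are the other eigenvalues of $K$. Thus the top two eigenvalues of $M/n$ differ by at least $cS$.

The leading eigenvector of $M$ is $\sum_up_ub_u^+$. With $\Sigma_0=\sum_up_u|\gamma_u^*|$, its slopes and its norm $\|\cdot\|_n$ lie in $[f_-\Sigma_0,f_+\Sigma_0]$. After normalization we obtain a centered eigenvector $v$ with $\|v\|_n=1$, slopes in $[\alpha,1/\alpha]$, and hence $\|v\|_\infty\le V$.

\emph{Concentration.} Let $\zeta\in(0,1)$ and $x,y\in\{\pm1\}^n$. The variable $\langle x,\hat b_u^{(1)}\rangle_n$ is an average of $\ell$ independent variables in $[-1,1]$. Write it as $\mu_u+X_u$, where $\mu_u$ is its mean. Then $|\mu_u|\le C|\gamma_u^*|$, and $X_u$ is sub-Gaussian with variance proxy $1/\ell$. Write $\langle y,\hat b_u^{(2)}\rangle_n=\mu_u'+X_u'$ likewise. The quantity $n^{-2}x^\top(\hat M-M)y$ is the average of
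\[
\sum_u\big(\mu_uX_u'+\mu_u'X_u+X_uX_u'\big)
\]
and the same sum with $x$ and $y$ exchanged. The two linear parts are sub-Gaussian with variance proxy $CS/k$. The products $X_uX_u'$ are independent and centered, with sub-exponential norm at most $C/k$. Hoeffding's and Bernstein's inequalities and \eqref{eq:Nmin} give
\[
\Pr\big(|x^\top(\hat M-M)y|>\zeta n^2S\big)\le12\exp\big(-c\zeta^2\min\{kS,k^2S^2/m\}\big)\le12e^{-c\zeta^2N}.
\]
If $N\ge Cn/\zeta^2$, the union of these $4^n$ events has probability at most $1/(4n)$. Grothendieck's inequality \citep[see][]{guedon} states that $|\langle A,X\rangle|\le2\max_{x,y\in\{\pm1\}^n}x^\top Ay$ for every real matrix $A$ and every $X\in\cX$. So, outside that union,
\begin{equation}\label{eq:groth}
|\langle\hat M-M,X\rangle|\le2\zeta n^2S\qquad\text{for all }X\in\cX.
\end{equation}

\emph{The estimated eigenvector.} The entries of $M$ are at most $4B^2f_+^2S$ in absolute value. For $X=s^*s^{*\top}/B^2\in\cX$, \eqref{eq:pairs} gives $n^{-2}\langle M,X\rangle\ge f_-^2S/B^2$. For small $\zeta$, \eqref{eq:groth} then yields $f_-^2S/(2B^2)\le\hat\lambda\le CS$. By the choice of $\Lambda$, we have $M\in\Lambda\hat\lambda\cX$. The projection property and \eqref{eq:groth} give
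\[
\|\tilde M-M\|_F^2\le\langle\hat M-M,\tilde M-M\rangle\le C\zeta n^2S^2.
\]
By the Davis--Kahan theorem in the form of \citet{yws}, the leading unit eigenvectors of symmetric matrices $A$ and $\tilde A$ differ, up to sign, by at most $2^{3/2}\|\tilde A-A\|_F/(\lambda_1(A)-\lambda_2(A))$. Changing the global sign replaces $v$ by $-v$. So for one choice of the sign, $\|\hat v-v\|_n\le C\sqrt\zeta$. We take $\zeta=c\delta^4$, so that $\|\hat v-v\|_n\le\delta^2$.

\emph{The anchor sets.} Since $\|v\|_n=1$ and $\|v\|_\infty\le V$, the mean of $|v_i|$ is at least $1/V$. As $v$ is centered, the mean of its positive part is at least $1/(2V)$. Hence at least $n/(4V^2)$ items have $v_i\ge1/(4V)=2a_0$. At most $n\delta^4/a_0^2$ items have $|\hat v_i-v_i|>a_0$. So at least $cn$ items have $\hat v_i\in[a_0,V+a_0]$, and the pigeonhole principle gives $|I|\ge c\delta n$. The same holds for $J$.

On each of $I$ and $J$, the root mean square of $\hat v-v$ is therefore at most $C\delta^{3/2}$, and $\hat v$ varies by at most $\delta$. So $v$ has variance at most $C\delta^2$ on each set. Since $|s^*_{ij}|\le|v_{ij}|/\alpha$ for all $i,j$, the same is true of $s^*$. Adding the two variances gives
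\begin{equation}\label{eq:spread}
\avg(s^*_{ij}-D)^2\le C\delta^2.
\end{equation}
Also $\avg v_{ij}\ge2a_0-C\delta^{3/2}\ge a_0$, and $\alpha v_{ij}\le\max\{s^*_{ij},0\}\le\max\{D,0\}+|s^*_{ij}-D|$. Averaging and using \eqref{eq:spread}, we get $\max\{D,0\}\ge\alpha a_0-C\delta\ge\alpha a_0/2=B/R$. Clearly $D\le2B$. It follows that $\|x^*\|_\infty\le R$ and $\avg(x^*_{ij}-1)^2\le C\delta^2\le\delta^{3/2}$. Thus $x^*\in\cC$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inverse}}

\begin{proof}
Let $\Omega=\{g\in\mathbb C:|\operatorname{Re}g|<2B^2+2,\ |\operatorname{Im}g|<r\}$. By Condition~\ref{cond:link}, we can choose $r>0$ so that $f$ is holomorphic near $2R\bar\Omega$ and $\operatorname{Re}f'\ge c$ on $\bar\Omega$. For $x\in\cC$ we have $|x_{ij}|\le2R$, so on $\bar\Omega$
\begin{equation}\label{eq:close}
|h_x-f|+|h_x'-f'|\le C\avg|x_{ij}-1|\le C\delta^{3/4}.
\end{equation}
Hence $\operatorname{Re}h_x'\ge c$ and $|h'_x|\le C$ on $\bar\Omega$. Integrating along segments gives
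\begin{equation}\label{eq:expand}
|h_x(g)-h_x(g')|\ge c|g-g'|\qquad(g,g'\in\bar\Omega).
\end{equation}
In particular $h_x$ is injective on $\bar\Omega$, and so is $f$ for the same reason.

The open set $f(\Omega)$ contains $[-\vartheta,\vartheta]$, so it contains $E_\kappa$ for some $\kappa>1$. The compact sets $E_\kappa$ and $f(\partial\Omega)$ are disjoint. By \eqref{eq:close} and Rouch\'e's theorem, $E_\kappa\subset h_x(\Omega)$ for small $\delta$. Thus $h_x^{-1}$ is holomorphic near $E_\kappa$, takes values in $\Omega$, vanishes at $0$, and is real on $[-\vartheta,\vartheta]$ by symmetry under conjugation. Since $h_x^{-1}(\theta)(z-x_j)\in2R\Omega$, part (ii) follows. Part (i) follows from \eqref{eq:expand}, from $h_{x^*}'\asymp1$ on $[-2B^2,2B^2]$, and from $|\theta_u|\le f(2B^2)+C\delta^{3/4}\le\vartheta$.

For (iii), let $\Delta=x-x^*$ and $x^t=x^*+t\Delta\in\cC$ for $t\in[0,1]$. Both $x$ and $x^*$ have anchor gap one, so $\avg\Delta_{ij}=0$. We may therefore subtract a constant inside the average:
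\[
\frac d{dt}h_{x^t}(g_u)=g_u\avg\big[f'(g_ux^t_{ij})\Delta_{ij}\big]=g_u\avg\big[\big(f'(g_ux^t_{ij})-f'(g_u)\big)\Delta_{ij}\big].
\]
By the Cauchy--Schwarz inequality and $|I|,|J|\ge c\delta n$, the absolute value is at most
\[
Cg_u^2\big(\avg(x^t_{ij}-1)^2\big)^{1/2}\big(\avg\Delta_{ij}^2\big)^{1/2}\le Cg_u^2\,\delta^{3/4}\,\delta^{-1/2}\|\Delta\|_n.
\]
Integrating over $t$ gives the same bound for $|h_x(g_u)-\theta_u|$. Now (iii) follows from \eqref{eq:expand}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}

\begin{proof}
The $W_u$ are independent. Since $|Z_{ul}|\le1/q\le C_\delta$ and $\EE|Z_{ul}|=1$,
\[
\EE|W_u|\le1,\qquad\EE(W_u-\theta_u)^2\le C_\delta/k,\qquad\EE(W_u-\theta_u)^4\le C_\delta/k^2.
\]
The sum $\sum_u(W_u-\theta_u)^2$ has mean at most $C_\delta m/k$ and variance at most $C_\delta m/k^2$. By Chebyshev's inequality, it is at most $C_\delta(m+\sqrt{mn})/k$ with probability at least $1-1/(12n)$. This gives the first bound. Since $\sum_u\theta_u^2\le CS$ and $n\le N\le kS$, it implies $\|W\|_2^2\le C_\delta(S+m/k)=C_\delta kS^2/N$.

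The sum $\sum_u|W_u|g_u^2$ has mean at most $CS$ and variance at most $C_\delta S/k$. It exceeds its mean by $S$ with probability at most $C_\delta/(kS)$.

For $|y|\le2R$, Lemma~\ref{lem:inverse}(i) gives $\EE G'(y)=\sum_u\theta_ug_uf'(g_uy)\asymp S$. Let $G_0=G-\EE G$. Both $G_0'(y)$ and $G_0''(y)$ have variance at most $C_\delta S/k$, and
\[
\sup_{|y|\le2R}|G_0'(y)|\le|G_0'(0)|+\int_{-2R}^{2R}|G_0''(y)|\,dy.
\]
By Minkowski's inequality, this supremum has second moment at most $C_\delta S/k$. It exceeds half the minimum of $\EE G'$ with probability at most $C_\delta/(kS)$. Since $kS\ge N$, each of the last two failure probabilities is at most $1/(12n)$ when $N/n$ is large enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}

\begin{proof}
The vector $\xi$ is a sum of independent mean-zero vectors $\xi_{(a)}$, one for each comparison in batch 4. Since $|W_u|\le C_\delta$ and $N\le kS$, each has Euclidean norm at most $C_\delta n/k\le C_\delta S\varepsilon^2=:K_0$. The matrix $\EE(e_i-e_j)(e_i-e_j)^\top$ has operator norm at most $2/n$. So by Lemma~\ref{lem:weights}, the covariance matrix $\Sigma$ of $\xi$ has operator norm at most
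\[
\frac{n\|W\|_2^2}{2\ell}\le C_\delta S^2\varepsilon^2=:\sigma^2.
\]
Bernstein's inequality in each coordinate and a union bound give $\|\xi\|_\infty\le C(\sigma\sqrt{\log n}+K_0\log n)$ with probability at least $1-1/(8n)$.

Next, $\EE\|\xi\|_2^2\le n\sigma^2$. The terms of $\|\xi\|_2^2=\sum_a\|\xi_{(a)}\|_2^2+2\sum_{a<b}\xi_{(a)}^\top\xi_{(b)}$ are uncorrelated, so
\[
\Var\|\xi\|_2^2\le K_0^2\tr\Sigma+2\tr\Sigma^2\le C_\delta nS^4\varepsilon^4.
\]
By Chebyshev's inequality, $\|\xi\|_2^2\le C_\delta nS^2\varepsilon^2$ with probability at least $1-1/(8n)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:debias}}

\begin{proof}
\emph{Approximation.} By Lemma~\ref{lem:inverse}(ii), Cauchy's estimate and the maximum principle, $|\phi_{z,x}'(0)|\le C$, and $\chi$ is holomorphic and bounded by $C$ on $E_\kappa$. Such a function has an expansion $\chi(\theta)=\sum_jc_j\mathsf T_j(\theta/\vartheta)$ on $[-\vartheta,\vartheta]$ with $|c_j|\le C\kappa^{-j}$ \citep[Theorem 8.1]{trefethen}. For $d\ge2$, on the zeros of $\mathsf T_{d-1}$, each $\mathsf T_{j'}$ with $j'\ge d-1$ agrees with $0$ or with $\pm\mathsf T_j$ for some $j\le d-2$. Therefore
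\[
\chi_d(\theta)=\sum_{j=0}^{d-2}\tilde c_j\mathsf T_j(\theta/\vartheta),\qquad|\tilde c_j|\le C\kappa^{-j},\qquad\max_{[-\vartheta,\vartheta]}|\chi-\chi_d|\le C\kappa^{-d}.
\]
The same holds trivially for $d\le1$. By Lemmas~\ref{lem:inverse}(i) and~\ref{lem:weights},
\[
\sum_u|W_u|\,|P_{z,x}(\theta_u)-\phi_{z,x}(\theta_u)|\le C\kappa^{-d}\sum_u|W_u|\theta_u^2\le CSe^{-c_\delta k}.
\]
Let $Q_{-1}(\theta)=\theta$ and $Q_j(\theta)=\theta^2\mathsf T_j(\theta/\vartheta)$ for $j\ge0$. Put $\Xi_j=\sum_uW_u\big(U_u[Q_j]-Q_j(\theta_u)\big)$. Since $U_u$ is linear,
\begin{equation}\label{eq:unif}
|\hat\Psi(z,x)-\Psi(z,x)|\le CSe^{-c_\delta k}+C\Xi,\qquad\Xi=|\Xi_{-1}|+\sum_{j=0}^{d-2}\kappa^{-j}|\Xi_j|.
\end{equation}
The right side does not depend on $z$ or $x$, so it remains to bound the single random variable $\Xi$.

\emph{Variance.} Write $Z_{ul}=\theta_u+(Z_{ul}-\theta_u)$ and expand the products in $U_u$. This gives the Hoeffding decomposition
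\[
U_u[Q]=\sum_{r\ge0}\frac{Q^{(r)}(\theta_u)}{r!}\binom\ell r^{-1}\sum_{|A|=r}\prod_{l\in A}(Z_{ul}-\theta_u).
\]
Products over different sets $A$ are orthogonal, $\Var Z_{ul}\le1/q$, and $\binom\ell r\ge(\ell/r)^r$. Hence $\EE U_u[Q]=Q(\theta_u)$ and
\[
\Var U_u[Q]\le\sum_{r=1}^{\deg Q}\Big(\frac{Q^{(r)}(\theta_u)}{r!}\Big)^2\Big(\frac r{q\ell}\Big)^r.
\]
On $E_{\sqrt\kappa}$ we have $|Q_j|\le C\kappa^{j/2}$. This region contains the disc of some radius $r_0\ge c$ around each point of $[-\vartheta,\vartheta]$. Cauchy's estimate gives $|Q_j^{(r)}(\theta_u)|/r!\le C\kappa^{j/2}r_0^{-r}$. Since $q\ge c\delta^2$ and $d\le\delta^3\ell$, we have $d\le q\ell r_0^2/2$ for small $\delta$. So for $0\le j\le d-2$,
\[
\Var U_u[Q_j]\le C\kappa^j\sum_{r=1}^d\Big(\frac r{q\ell r_0^2}\Big)^r\le\frac{C\kappa^j}{q\ell r_0^2}\sum_{r\ge1}r2^{1-r}\le\frac{C_\delta\kappa^j}k.
\]
Also $\Var U_u[Q_{-1}]\le C_\delta/k$. The users are independent, so Minkowski's inequality and Lemma~\ref{lem:weights} give
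\[
(\EE\Xi^2)^{1/2}\le\frac{C_\delta\|W\|_2}{\sqrt k}\Big(1+\sum_{j\ge0}\kappa^{-j/2}\Big)\le\frac{C_\delta S}{\sqrt N}.
\]
By Markov's inequality, $\Xi\le C_\delta S\varepsilon$ with probability at least $1-1/(4n)$. Inserting this in \eqref{eq:unif} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kl}}

\begin{proof}
Let $b=\sqrt{S/m}\le B$ and $\Delta=s-s'$. For the pairs $(i_l,j_l)$ of one user, let $p_l=f(bs_{i_lj_l})$ and $p_l'=f(bs'_{i_lj_l})$. Both are at most $\min\{Cb,f(2B^2)\}$ in absolute value, and $f(2B^2)<1$. Moreover $\EE(p_l-p_l')^2\le Cb^2\|\Delta\|_n^2$. Revealing the signs of the accuracies can only increase the divergence, so
\[
\KL(\QQ_s\|\QQ_{s'})\le Cmkb^2\|\Delta\|_n^2=CkS\|\Delta\|_n^2.
\]
By \eqref{eq:Nmin}, this proves the lemma when $kb^2\ge1$.

Suppose that $kb^2<1$. Relative to uniformly random answers, the data of one user have density
\[
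L_s=\frac12\prod_l(1+Y_lp_l)+\frac12\prod_l(1-Y_lp_l)=\sum_{|A|\text{ even}}\ \prod_{l\in A}Y_lp_l.
\]
The inequality between arithmetic and geometric means gives $L_{s'}\ge\prod_l(1-p_l'^2)^{1/2}\ge e^{-Ckb^2}\ge c$. We bound the divergence for one user by the $\chi^2$ divergence and use the orthogonality of the products $\prod_{l\in A}Y_l$. The result is at most
\[
C\sum_{|A|\ge2}\EE\Big(\prod_{l\in A}p_l-\prod_{l\in A}p_l'\Big)^2\le C\|\Delta\|_n^2\sum_{r\ge2}\binom krr^2(Cb)^{2r}\le Ck^2b^4\|\Delta\|_n^2.
\]
The first inequality follows by telescoping the difference of products. The second uses $\binom kr\le k^r/r!$ and $kb^2<1$. Summing over the users gives $Ck^2S^2\|\Delta\|_n^2/m\le CN\|\Delta\|_n^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:turan}}

\begin{proof}
In this proof, constants depend only on $p$. Write $P_r(F(g))=Q_r(e^g)/(1+e^g)^K$ with $\deg Q_r\le K$, and let
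\[
E(z)=\sum_{r<p}z^rQ_r(e^z).
\]
By homogeneity we may assume that $\max_r\max_{|w|=1}|Q_r(w)|=1$. The maximum principle gives $|Q_r(w)|\le\max\{1,|w|\}^K$. So the left side of the lemma is at most $1$. Also $|E|\le C^K$ on the disc $\mathbb D=\{|z|\le4\pi p\}$, and hence $|E'|\le C^K$ on $[1/2,1]$.

Choose $z_0\in\mathrm i[0,2\pi)$ with $|Q_r(e^{z_0})|=1$ for some $r$, and let $z_j=z_0+2\pi\mathrm ij$ for $0\le j<p$. By periodicity,
\[
E(z_j)=\sum_{r<p}z_j^rQ_r(e^{z_0}).
\]
The nodes $z_j$ are bounded and $2\pi$ apart, so this Vandermonde system has a bounded inverse. Therefore $|E(z_j)|\ge c$ for some $j$.

Let $m_0=\max_{[1/2,1]}|E|$ and $M_0=\max_{\mathbb D}|E|$, so that $c\le M_0\le C^K$. The two-constants theorem \citep[Section 4.3]{ransford} states that $|E(z)|\le M_0(m_0/M_0)^{\omega(z)}$, where $\omega(z)$ is the harmonic measure of $[1/2,1]$ in the disc slit along this interval. The function $\omega$ is positive and continuous on the compact segment $\mathrm i[0,2\pi p]$, so it is at least $c$ there. Taking $z=z_j$ gives $m_0\ge C^{-K}$ for a larger $C$.

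By the bound on $E'$, we have $|E|\ge m_0/2$ on a subinterval of $[1/2,1]$ of length at least $C^{-K}$. Since $(1+e^g)^K\le4^K$ there, the integral in the lemma is at least $C^{-K}$, after enlarging $C$ once more.
\end{proof}

\end{document}
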